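# Bounding expected volumes with Finslerian geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic decoder equips its latent space with a random Riemannian metric. Pouplin, Eklund, Ek and Hauberg showed that expected curve lengths are then governed by a Finsler metric, and compared its volume with that of the expected metric tensor. Neither volume is the expected volume of the decoded manifold. We ask whether the Finsler volume, which is computed from expected lengths alone, controls the expected volume.

We prove that it does whenever the output coordinates are independent, whatever their distributions. The expected volume is then at most the Holmes–Thompson volume, and hence at most the Busemann–Hausdorff volume. In latent dimension $q\ge2$, equality with the former forces the metric to be deterministic. The underlying result removes the exponent $1/q$ from Vitale's Brunn–Minkowski inequality for all random convex sets that are linear images of a fixed one under a matrix with independent columns.

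For multiplicative noise and for Gaussian processes, the bound holds for every definition of Finsler volume. For Gaussian processes with $D$ outputs we also find the sharp reverse inequality. It shows that Finsler volumes approximate expected volumes uniformly if and only if $q^2/D\to0$.

## 1 Introduction

A generative model describes data in $\mathbb R^D$ through a map $f:\mathcal Z\subset\mathbb R^q\to\mathbb R^D$. With $J$ its Jacobian, the tensor $G=J^\top J$ carries measurements from the data manifold back to the latent space. A tangent vector $v$ has length $|Jv|$, and the volume density is $V_G=\sqrt{\det G}$.

When $f$ is random, one looks for a deterministic summary of this geometry. Tosi et al. (2014) use the tensor $\mathbb E[G]$, with volume density $V_R=\sqrt{\det\mathbb E[G]}$. Pouplin et al. (2023) use the expected norm $F(v)=\mathbb E|Jv|$, for which the length of every curve is exactly its expected length. They measure volumes with the Busemann–Hausdorff density $V_{BH}(F)$, and prove that its relative difference from $V_R$ is $\mathcal O(q/D)$ for Gaussian processes.

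The reason for preferring $F$ does not obviously extend from lengths to volumes. The norm $F$ records first moments of $J$, one direction at a time. The expected volume $\mathbb E[V_G]$ is a moment of order $q$ and involves all directions jointly. In general it can be infinite while $F$ is Euclidean.

**In this paper**, we compare $\mathbb E[V_G]$ with the volumes of $F$ when the coordinates of $f$ are independent. We obtain three results.

1. For all distributions, $\mathbb E[V_G]\le V_{HT}(F)\le V_{BH}(F)$, where $V_{HT}$ is the Holmes–Thompson density. For $q\geq 2$, the first inequality is strict unless $G$ is deterministic.
2. Let $V_-$ be the smallest of all Finsler volumes. For multiplicative noise, $\mathbb E[V_G]\le V_-(F)$, and this is sharp. For all distributions, $\mathbb E[V_G]\le 1.3^q\,V_-(F)$.
3. For Gaussian processes, every Finsler volume $V$ satisfies $\rho(q,D)V(F)\le\mathbb E[V_G]\le V(F)$, with an explicit constant $\rho(q,D)$. Both bounds are sharp.

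**We conclude** that the Finsler volume is an upper bound on the expected volume, and a tighter one than $V_R$. Its accuracy depends on $q^2/D$, whereas its agreement with $V_R$ depends on $q/D$.

### 1.1 Outline of the paper

Section 2 defines the volumes under comparison. Section 3 states the absolute bounds, the relative bounds and their consequences in high dimensions. Section 4 gives examples that can be computed exactly. Complete proofs are in Appendix A.

### 1.2 Related works

**Geometry of stochastic decoders.** Eklund & Hauberg (2019) compare expected lengths with lengths under $\mathbb E[G]$. Pouplin et al. (2023) extend the comparison to norms, energies and volumes, but do not consider $\mathbb E[V_G]$. Krishnan et al. (2015) prove almost sure convergence of volumes as $D\to\infty$ for identically distributed centred Gaussian coordinates. Mathis & Stecconi (2022) relate Holmes–Thompson volumes to a different quantity, the expected number of zeros of a random field.

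**Random convex sets.** Vitale (1990) proved that $\mathbb E[\operatorname{vol}(K)^{1/q}]\le\operatorname{vol}(\mathbb EK)^{1/q}$ for random sets in $\mathbb R^q$. In our setting this reads $\mathbb E[V_G^{1/q}]\le V_{HT}(F)^{1/q}$, which does not even show that $\mathbb E[V_G]$ is finite. We remove the exponent for the class of random sets studied by Paouris & Pivovarov (2016). The tool is Bonnesen's inequality for two bodies with a common projection (see Colesanti et al., 2015, Theorem B). We apply it by moving probability between two atoms at a time, as in pipage rounding (Ageev & Sviridenko, 2004).

**Random determinants.** For independent rows, expanding $\mathbb E[\det G]$ gives the classical second-moment bound $\mathbb E[V_G]\le V_R$, which our first result strengthens. Exact expressions for $\mathbb E[V_G]$ are known in terms of mixed volumes of zonoids when the columns are independent (Vitale, 1991; Breiding et al., 2022). For non-central Wishart matrices there is one in terms of a hypergeometric function of a matrix (Muirhead, 1982, Theorem 10.3.7). Mathis (2022) estimates non-centred Gaussian determinants by mixed volumes of ellipsoids, within a factor exponential in $q$. These works do not compare $\mathbb E[V_G]$ with $F$.

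Our second result follows Ball (1991) in combining John's theorem with an inequality of Brascamp–Lieb type. Its proof borrows from the transport method of Barthe (1998) and the entropy formulation of Carlen & Cordero-Erausquin (2009).

## 2 Volumes on random manifolds

### 2.1 Expected volume

Let $f$ be a stochastic immersion and fix a latent point. Its Jacobian $J$ is a random $D\times q$ matrix of rank $q$, with rows $X_1^\top,\dots,X_D^\top$. We assume that $\mathbb E|X_i|<\infty$, so that $F(v)=\mathbb E|Jv|$ is a norm. No smoothness of $F$ is needed. The integral of $\mathbb E[V_G]$ over a latent region is the expected volume of its image, counted with multiplicity.

**Definition 2.1.** The decoder has **independent outputs** if $X_1,\dots,X_D$ are independent. We single out two special cases.

- It has **multiplicative noise** if $X_i=\xi_ix_i$, with deterministic vectors $x_i$ and independent real random variables $\xi_i$.
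- It is a **Gaussian process decoder** if the $X_i$ are independent Gaussian vectors with arbitrary means and a common positive definite covariance $\Sigma$. This is the model of Pouplin et al. (2023).

### 2.2 Volumes of the expected norm

For a finite sublinear function $h$, let $K(h)$ be the compact convex set with support function $h$. The expectation of a random convex set is defined by $\mathbb E[K(h)]=K(\mathbb Eh)$. We write $\mathbb B^q$ for the Euclidean unit ball, and $\|v\|_g=\sqrt{v^\top gv}$.

**Definition 2.2.** A **Finsler volume** assigns a number $V(F)$ to each norm $F$ on $\mathbb R^q$, in such a way that $V$ is non-decreasing in $F$, $V(F\circ A)=|\det A|\,V(F)$ for invertible $A$, and $V(\|\cdot\|_g)=\sqrt{\det g}$.

These are the usual axioms (Álvarez Paiva & Thompson, 2004). The Holmes–Thompson and Busemann–Hausdorff volumes are
$$V_{HT}(F)=\frac{\operatorname{vol}K(F)}{\operatorname{vol}\mathbb B^q},\qquad V_{BH}(F)=\frac{\operatorname{vol}\mathbb B^q}{\operatorname{vol}\{F\le1\}}.$$
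Every Finsler volume lies between the two extreme ones,
$$V_-(F)=\max\{\sqrt{\det g}:\|\cdot\|_g\le F\},\qquad V_+(F)=\min\{\sqrt{\det g}:\|\cdot\|_g\ge F\}.$$
The Blaschke–Santaló inequality gives $V_{HT}\le V_{BH}$. When second moments exist, Jensen's inequality gives $F\le\|\cdot\|_{\mathbb E[G]}$. Hence
$$V_-(F)\le V_{HT}(F)\le V_{BH}(F)\le V_+(F)\le V_R .$$
Our task is to place $\mathbb E[V_G]$ in this chain.

## 3 Comparison of expected and Finsler volumes

### 3.1 Absolute bound by the Holmes–Thompson volume

**Proposition 3.1.** *Let $J$ be a random $D\times q$ matrix with independent integrable rows, and let $C\subset\mathbb R^D$ be non-empty, compact and convex. Then*
$$\mathbb E\big[\operatorname{vol}(J^\top C)\big]\le\operatorname{vol}\big(\mathbb E[J^\top C]\big).$$

**Proof.** We reveal the rows one at a time. Any two values of a row lead to conditional expectations of $J^\top C$ that have a common projection on a hyperplane. This makes the volumes of the conditional expectations a supermartingale. The details are in Section A.1. ∎

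**Proposition 3.2.** *If the decoder has independent outputs, then*
$$\mathbb E[V_G]\le V_{HT}(F)\le V_{BH}(F).$$
*For $q\ge2$, the first inequality is an equality if and only if $G$ is almost surely constant.*

**Proof.** Take $C=\mathbb B^D$. The set $J^\top C$ has support function $|Jv|$ and volume $V_G\operatorname{vol}\mathbb B^q$, and its expectation is $K(F)$. The equality case is treated in Section A.1. ∎

The inequality also holds when the Jacobian is $M+AJ$, with $M,A$ deterministic and $J$ having independent rows. To see this, stack $M$ on top of $J$ and let $C$ be the image of the unit ball under $[I\ \ A]^\top$. Linear mixtures of independent processes are therefore covered.

**Corollary 3.3.** *Let $f$ have independent outputs, and let $g$ be a Riemannian metric on $\mathcal Z$ with $\mathbb E|Jv|\le\|v\|_g$ everywhere. For every $k$-dimensional submanifold $S\subset\mathcal Z$, the expected $k$-volume of $f(S)$ is at most the $g$-volume of $S$.*

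**Proof.** The restriction of $f$ to $S$ has independent outputs. Apply Proposition 3.2 and the monotonicity of $V_{HT}$, and integrate over $S$. ∎

### 3.2 Absolute bound by the smallest Finsler volume

The ratio $V_{HT}/V_-$ can grow faster than exponentially in $q$ (Section 4), so it is worth bounding $\mathbb E[V_G]$ by $V_-$ itself. Consider unit vectors $v_j$ and weights $c_j>0$ such that
$$\sum_jc_jv_jv_j^\top=I. \tag{1}$$
Let $\kappa=1/\mathbb E\sqrt N=1.293\ldots$, where $N$ is Poisson with mean one.

**Proposition 3.4.** *If the decoder has multiplicative noise, then for every decomposition (1),*
$$\mathbb E[V_G]\le\prod_jF(v_j)^{c_j},\qquad\text{and consequently}\qquad\mathbb E[V_G]\le V_-(F).$$
*For arbitrary independent outputs, both inequalities hold with the right-hand sides multiplied by $\kappa^q$.*

**Proof.** For multiplicative noise, $\mathbb E[V_G]$ is the integral of a log-concave function, and $F$ is obtained by integrating its one-dimensional projections. We compare these integrals by optimal transport. The general case follows by replacing each row with a Poisson number of copies. The details are in Section A.2. ∎

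For the standard basis, the first inequality is Hadamard's inequality with the expectation moved inside each factor: $\mathbb E\sqrt{\det J^\top J}\le\prod_j\mathbb E|Je_j|$. It holds although the columns of $J$ are dependent and their norms are positively correlated.

### 3.3 Relative bounds for Gaussian processes

Define
$$\rho(q,D)=\frac{\Gamma(\frac D2)^q}{\Gamma(\frac{D+1}2)^{q-1}\,\Gamma(\frac{D-q+1}2)}.$$

**Proposition 3.5.** *For a Gaussian process decoder with $2\le q\le D$ and $M=\mathbb E[J]$,*
$$\rho(q,D)\,V_+(F)\ \le\ \mathbb E[V_G]\ \le\ \sqrt{\det\big(M^\top M+(D-1)\Sigma\big)}\ \le\ V_-(F).$$
*Hence $\rho(q,D)\le\mathbb E[V_G]/V(F)\le1$ for every Finsler volume $V$. For each $V$, the lower bound is attained at $M=0$, and the upper bound is approached as $\Sigma\to0$ with $M$ of rank $q$.*

**Proof.** The squared mean of a non-central chi variable is convex in the non-centrality. Together with the Gaussian Poincaré inequality, this places $F$ between two explicit Riemannian norms. We compare their volumes with $\mathbb E[V_G]$ one column at a time. The details are in Section A.3. ∎

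The expected tensor is $M^\top M+D\Sigma$. Replacing $D$ by $D-1$ thus gives a Riemannian metric that underestimates every expected length and still overestimates the expected volume.

### 3.4 Results in high dimensions

**Corollary 3.6.** *For a Gaussian process decoder with $2\le q<D$ and any Finsler volume $V$,*
$$0\le\frac{V(F)-\mathbb E[V_G]}{V(F)}\le\frac{q(q-1)}{4(D-q)}.$$
*The supremum of this relative error over $M$ and $\Sigma$ tends to zero if and only if $q^2/D\to0$.*

**Proof.** The supremum is $1-\rho(q,D)$. Expand $\ell=\log\Gamma$ around $D/2$. The first-order terms in $\log\rho$ cancel, leaving $-\log\rho=\frac{q(q-1)}8\ell''(x)$ for some $x\in[\frac{D-q+1}2,\frac{D+1}2]$. Since $1/x\le\ell''(x)\le1/(x-\frac12)$,
$$\frac{q(q-1)}{4(D+1)}\le-\log\rho(q,D)\le\frac{q(q-1)}{4(D-q)}.$$
Both claims follow. ∎

In the range $\sqrt D\ll q\ll D$, the volumes $V_{BH}$ and $V_R$ agree asymptotically by the result of Pouplin et al. (2023). Yet for $M=0$ both exceed the expected volume by a diverging factor.

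## 4 Examples

**Shared noise.** Let $J=\xi M$, with a single random variable $\xi>0$ of mean one and $M^\top M=I$. Then $F$ is Euclidean, while $\mathbb E[V_G]=\mathbb E[\xi^q]$ can be infinite for $q\ge2$. Independence cannot be dropped.

**Sparse noise.** Let $D=q$ and $J=\operatorname{diag}(\xi_1,\dots,\xi_q)$. The $\xi_i$ are independent, equal to $1/p$ with probability $p/(1+p)$ and to $p$ otherwise. Then $\mathbb E[V_G]=1$. Also $F(v)\ge|v|$ and $F(e_j)=1$, so $V_-(F)=1$ by Hadamard's inequality. Proposition 3.4 is therefore an equality. As $p\to0$, $F$ tends to the $\ell_1$ norm, $V_{HT}(F)\to2^q/\operatorname{vol}\mathbb B^q$ and $V_R\to\infty$.

**Image-sized Gaussian decoders.** Let $D=784$. For $q=2$, every Finsler volume is within $0.07\%$ of the expected volume. For $q=64$ and $M=0$, the expected volume is less than $28\%$ of the Finsler volume.

**Random polytopes.** Take $C=\operatorname{conv}(e_1,\dots,e_D)$ in Proposition 3.1. For any independent integrable points in $\mathbb R^q$, the expected volume of their convex hull is at most the volume of their expected convex hull.

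## 5 Discussion

The expected norm was introduced to reproduce expected lengths. Under independence of the outputs, it also bounds expected volumes in every dimension, and it does so using first moments only. For multiplicative noise and Gaussian processes this conclusion does not depend on which Finsler volume is chosen.

One constant is not settled here. We do not know whether $\kappa$ in Proposition 3.4 can be replaced by $1$ for all independent outputs. In that generality, the sharp bound we have proved is the Holmes–Thompson one.

### Notations

| Symbol | Meaning |
|---|---|
| $J$, $X_i$, $G$ | Jacobian, its rows, and the tensor $J^\top J$ |
| $F$ | Expected norm |
| $V_G$, $V_R$ | $\sqrt{\det G}$ and $\sqrt{\det\mathbb E[G]}$ |
| $V_{HT}$, $V_{BH}$ | Holmes–Thompson and Busemann–Hausdorff volumes |
| $V_-$, $V_+$ | Smallest and largest Finsler volumes |
| $K(h)$ | Convex set with support function $h$ |

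## References

- A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- J. C. Álvarez Paiva and A. C. Thompson. Volumes on normed and Finsler spaces. In *A Sampler of Riemann–Finsler Geometry*, 2004.
- K. Ball. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.*, 1991.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- P. Breiding, P. Bürgisser, A. Lerario and L. Mathis. The zonoid algebra, generalized mixed volumes, and random determinants. *Adv. Math.*, 2022.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.
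- S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
- A. Colesanti, E. Saorín Gómez and J. Yepes Nicolás. On a linear refinement of the Prékopa–Leindler inequality. arXiv:1503.08297, 2015.
- D. Eklund and S. Hauberg. Expected path length on random manifolds. arXiv:1908.07377, 2019.
- F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.
- S. R. Krishnan, J. E. Taylor and R. J. Adler. The intrinsic geometry of some random manifolds. arXiv:1512.05622, 2015.
- L. Mathis. Gaussian zonoids, Gaussian determinants and Gaussian random fields. arXiv:2203.00651, 2022.
- L. Mathis and M. Stecconi. Expectation of a random submanifold: the zonoid section. arXiv preprint, 2022.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- G. Paouris and P. Pivovarov. Randomized isoperimetric inequalities. arXiv:1607.00519, 2016.
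- A. Pouplin, D. Eklund, C. H. Ek and S. Hauberg. Identifying latent distances with Finslerian geometry. *TMLR*, 2023. arXiv:2212.10010.
- A. Tosi, S. Hauberg, A. Vellido and N. D. Lawrence. Metrics for probabilistic geometries. arXiv:1411.7432, 2014.
- R. A. Vitale. The Brunn–Minkowski inequality for random sets. *J. Multivariate Anal.*, 1990.
- R. A. Vitale. Expected absolute random determinants and zonoids. *Ann. Appl. Probab.*, 1991.

## A Proofs

A linear change of latent coordinates multiplies $V_G$ and all the volumes of Section 2 by the same factor. We use this freely.

### A.1 Bound by the Holmes–Thompson volume

Bonnesen's inequality states that if two compact convex sets $K,L$ have the same orthogonal projection on a hyperplane, then for $\theta\in[0,1]$,
$$\operatorname{vol}(\theta K+(1-\theta)L)\ge\theta\operatorname{vol}K+(1-\theta)\operatorname{vol}L. \tag{2}$$
Indeed, over each point of the projection, the fibre of the combination contains the combination of the fibres, and lengths of intervals add.

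**Lemma A.1.** *Let $H$ be a finite sublinear function on $\mathbb R^q\times\mathbb R$. For $x\in\mathbb R^q$, let $K_x$ have support function $v\mapsto H(v,\langle x,v\rangle)$. Then $\mathbb E[\operatorname{vol}K_X]\le\operatorname{vol}(\mathbb EK_X)$ for every integrable random vector $X$.*

**Proof.** Suppose first that $X$ takes distinct values $x_1,\dots,x_m$ with probabilities $p_a>0$. We use induction on $m$, the case $m=1$ being trivial. Set
$$L_b=(p_1+p_2)K_{x_b}+\sum_{a\ge3}p_aK_{x_a}\quad(b=1,2),\qquad\theta=\frac{p_1}{p_1+p_2}.$$
Then $\mathbb EK_X=\theta L_1+(1-\theta)L_2$. The support functions of $L_1$ and $L_2$ agree on $(x_1-x_2)^\perp$, so their projections on this hyperplane coincide. Each $L_b$ is the expectation for a law with $m-1$ atoms. By (2) and the induction hypothesis,
$$\operatorname{vol}(\mathbb EK_X)\ge\theta\operatorname{vol}L_1+(1-\theta)\operatorname{vol}L_2\ge\sum_ap_a\operatorname{vol}K_{x_a}.$$

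For general $X$, take finitely valued $X^{(n)}\to X$ almost surely and in $L^1$. The map $x\mapsto K_x$ is Lipschitz for the Hausdorff distance, so $\mathbb EK_{X^{(n)}}\to\mathbb EK_X$. Continuity of the volume and Fatou's lemma give the claim. ∎

**Proof of Proposition 3.1.** Let $h$ be the support function of $C$, and put
$$h_k(v)=\mathbb E[h(Jv)\mid X_1,\dots,X_k].$$
Then $K(h_0)=\mathbb E[J^\top C]$ and $K(h_D)=J^\top C$. Fix the values $x_1,\dots,x_{k-1}$ of the first $k-1$ rows, and define the sublinear function
$$H(v,s)=\mathbb E\,h\big(\langle x_1,v\rangle,\dots,\langle x_{k-1},v\rangle,\,s,\,\langle X_{k+1},v\rangle,\dots,\langle X_D,v\rangle\big).$$
By independence, $h_k(v)=H(v,\langle X_k,v\rangle)$, and $h_{k-1}$ is the average of $h_k$ over $X_k$. Lemma A.1 gives
$$\mathbb E[\operatorname{vol}K(h_k)\mid X_1,\dots,X_{k-1}]\le\operatorname{vol}K(h_{k-1}). \tag{3}$$
Taking expectations for $k=1,\dots,D$ proves the proposition. ∎

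**Equality in Proposition 3.2.** If $G$ is constant, equality is clear. Otherwise some $X_iX_i^\top$ is not almost surely constant, and we may assume $i=D$. It suffices to show that (3) is almost surely strict for $k=D$.

Condition on the first $D-1$ rows, and write $X=X_D$ and $B=\sum_{i<D}X_iX_i^\top$. Since $B+XX^\top$ is positive definite, $B$ has rank at least $q-1$. After a change of coordinates there are two cases.

- If $B=I$, let $T_x=(I+xx^\top)^{1/2}=I+S_x$. The matrix $S_x$ is positive semidefinite of rank at most one. Hence $\det\mathbb ET_X\ge1+\mathbb E\operatorname{tr}S_X=\mathbb E\det T_X$.
- If $B=\operatorname{diag}(1,\dots,1,0)$, let $T_x$ have rows $e_1,\dots,e_{q-1},\operatorname{sign}(x_q)x$. Here $\det\mathbb ET_X=\mathbb E\det T_X$.

In both cases $T_X^\top T_X=G$ and $\det T_X=V_G$. With $\bar T=\mathbb ET_X$, we have $h_{D-1}(v)=\mathbb E|T_Xv|\ge|\bar Tv|$. Therefore
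$$V_{HT}(h_{D-1})\ge\det\bar T\ge\mathbb E\det T_X>0 .$$

Nested convex bodies of equal volume coincide, so equality would force $\mathbb E|T_Xv|=|\bar Tv|$ for all $v$. Then, almost surely, $T_Xv$ is a multiple of $\bar Tv$ for all rational $v$, so $T_X$ is a scalar multiple of $\bar T$. Two different values of $B+XX^\top$ would then differ by a definite matrix. But $xx^\top-yy^\top$ is never definite when $q\ge2$. Thus $XX^\top$ would be constant, a contradiction. ∎

### A.2 Bound by the smallest Finsler volume

In the lemmas of this section, $J$ need not have full rank. Let $\mathcal U$ be the class of even $C^2$ functions $u$ with $u(0)=0$ such that $u''$ is non-negative and non-increasing on $[0,\infty)$. A star denotes the Legendre transform.

**Lemma A.2.** *Let $\xi_1,\dots,\xi_D$ be independent, each taking finitely many non-zero values. There are smooth functions $u_i\in\mathcal U$, with $u_i''$ bounded between positive constants, that have the following property. For every $q$ and all $x_1,\dots,x_D$ spanning $\mathbb R^q$,*
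$$\mathbb E\sqrt{\det\textstyle\sum_i\xi_i^2x_ix_i^\top}=(2\pi)^{-q/2}\int_{\mathbb R^q}e^{-U^*(y)}\,dy,\qquad U(v)=\sum_iu_i(\langle x_i,v\rangle).$$

**Proof.** Let $\Lambda_i(t)=\mathbb Ee^{-\xi_i^2t^2/2}$. Define $u_i$ by $u_i(0)=u_i'(0)=0$ and
$$u_i''(t)=\mathbb E\big[\xi_i^2e^{-\xi_i^2t^2/2}\big]/\Lambda_i(t).$$
This is the mean of $\xi_i^2$ under a tilted law, so it lies between positive constants. Its derivative with respect to $t^2/2$ is minus a variance, so $u_i\in\mathcal U$.

Differentiation shows that $tu_i'(t)-u_i(t)=-\log\Lambda_i(t)$. Therefore
$$\prod_i\Lambda_i(\langle x_i,v\rangle)=e^{U(v)-\langle v,\nabla U(v)\rangle}=e^{-U^*(\nabla U(v))}.$$
With $G=\sum_i\xi_i^2x_ix_i^\top$, the Cauchy–Binet formula and independence give
$$\mathbb E\big[\det G\;e^{-v^\top Gv/2}\big]=\prod_i\Lambda_i(\langle x_i,v\rangle)\sum_{|S|=q}\det(x_i)_{i\in S}^2\prod_{i\in S}u_i''(\langle x_i,v\rangle)=e^{-U^*(\nabla U(v))}\det\nabla^2U(v).$$
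Integrate over $v$. The left side gives $(2\pi)^{q/2}\,\mathbb E\sqrt{\det G}$. On the right, substitute $y=\nabla U(v)$, which is a diffeomorphism of $\mathbb R^q$. ∎

Fix a decomposition (1), and note that $\sum_jc_j=q$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^q$, and put $\zeta_j=\langle\zeta,v_j\rangle$.

**Lemma A.3.** *For $u\in\mathcal U$ and odd Lipschitz functions $a_j:\mathbb R\to\mathbb R$,*
$$\mathbb E\,u\Big(\sum_jc_ja_j(\zeta_j)\Big)\le\sum_jc_j\,\mathbb E\,u(a_j(\zeta_j)).$$

**Proof.** First let $u(t)=t^2$. Let $a_{jk}$ be the coefficients of $a_j$ in the orthonormal Hermite basis. Oddness gives $a_{j0}=0$. The $k$-th basis functions evaluated at $\zeta_j$ and $\zeta_l$ have covariance $\langle v_j,v_l\rangle^k$, and different degrees are orthogonal. So the left side equals $\sum_{k\ge1}|A_k|^2$, where $A_k=\sum_jc_ja_{jk}v_j^{\otimes k}$. By (1),
$$\sum_jc_j\langle A_k,v_j^{\otimes k}\rangle^2\le\sum_jc_j|A_k(v_j,\cdot,\dots,\cdot)|^2=|A_k|^2 .$$
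Applying Cauchy–Schwarz to $|A_k|^2=\sum_jc_ja_{jk}\langle A_k,v_j^{\otimes k}\rangle$ gives $|A_k|^2\le\sum_jc_ja_{jk}^2$. Summing over $k$ settles this case.

Next consider the Huber function $H_s(t)=\min_b\{b^2/2+s|t-b|\}$, for $s>0$. The minimiser is $t$ clipped to $[-s,s]$. Let $b_j$ be $a_j$ clipped in this way, which is again odd and Lipschitz. Then
$$H_s\Big(\sum_jc_ja_j(\zeta_j)\Big)\le\frac12\Big(\sum_jc_jb_j(\zeta_j)\Big)^2+s\sum_jc_j|a_j(\zeta_j)-b_j(\zeta_j)|.$$
Taking expectations and using the quadratic case proves the claim for $H_s$.

Finally, $H_s''=\mathbf 1_{(-s,s)}$, so every $u\in\mathcal U$ is a non-negative mixture
$$u(t)=u''(\infty)\,\frac{t^2}2+\int_0^\infty H_s(t)\,d(-u'')(s).\qquad∎$$

**Lemma A.4.** *If $X_i=\xi_ix_i$ with independent integrable $\xi_i$, then $\mathbb E[V_G]\le\prod_jF(v_j)^{c_j}$.*

**Proof.** We may assume that the $x_i$ span $\mathbb R^q$, since otherwise $V_G=0$. By approximating each $\xi_i$ almost surely and in $L^1$, and using Fatou's lemma, we may assume that Lemma A.2 applies. Put $U_j(t)=U(tv_j)$. That lemma, in dimensions $q$ and $1$, gives
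$$\mathbb E[V_G]=(2\pi)^{-q/2}\int e^{-U^*},\qquad F(v_j)=(2\pi)^{-1/2}\int e^{-U_j^*}.$$

*Step 1: transport.* Let $T$ be the Brenier map from the law of $\zeta$ to the density proportional to $e^{-U^*}$. It is the gradient of a convex function, and it is odd by uniqueness.

Caffarelli's theorem (Caffarelli, 2000; see also Chewi & Pooladian, 2023) states that the Brenier map from a density $e^{-P}$ to a density $e^{-Q}$ is $\sqrt{\beta/\alpha}$-Lipschitz whenever $\nabla^2P\preceq\beta I$ and $\nabla^2Q\succeq\alpha I\succ0$. The Hessian of $U^*$ is bounded above and below, so this applies to both $T$ and its inverse. Hence $\nabla T$ is almost everywhere symmetric, with eigenvalues between two positive constants. Taking logarithms and expectations in the change of variables formula gives
$$\log\mathbb E[V_G]=\frac q2+\mathbb E\log\det\nabla T(\zeta)-\mathbb E\,U^*(T(\zeta)). \tag{4}$$

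Define $\eta_j(t)=\mathbb E[\langle T(\zeta),v_j\rangle\mid\zeta_j=t]$. Since $\zeta-\zeta_jv_j$ is independent of $\zeta_j$, the function $\eta_j$ is odd, increasing and bi-Lipschitz, with
$$\eta_j'(\zeta_j)=\mathbb E[v_j^\top\nabla T(\zeta)v_j\mid\zeta_j].$$
The substitution $y=\eta_j(t)$ gives $F(v_j)=\mathbb E\big[e^{\zeta_j^2/2-U_j^*(\eta_j(\zeta_j))}\eta_j'(\zeta_j)\big]$. By Jensen's inequality,
$$\log F(v_j)\ge\frac12+\mathbb E\log\eta_j'(\zeta_j)-\mathbb E\,U_j^*(\eta_j(\zeta_j)). \tag{5}$$

*Step 2: the determinant terms.* For a positive definite matrix $A$, (1) and the concavity of the logarithm give
$$\log\det A=\sum_jc_jv_j^\top(\log A)v_j\le\sum_jc_j\log(v_j^\top Av_j).$$
With the conditional Jensen inequality, this yields
$$\mathbb E\log\det\nabla T(\zeta)\le\sum_jc_j\,\mathbb E\log\eta_j'(\zeta_j). \tag{6}$$

*Step 3: the potential terms.* Let $\phi_j=(U_j^*)'\circ\eta_j$. It is odd and Lipschitz, and $U_j^*(\eta_j)=\eta_j\phi_j-U_j(\phi_j)$. Set $\Phi=\sum_jc_j\phi_j(\zeta_j)v_j$.

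Apply Lemma A.3 to $u_i$ with $a_j=\langle x_i,v_j\rangle\phi_j$, and sum over $i$. This gives $\mathbb EU(\Phi)\le\sum_jc_j\mathbb EU_j(\phi_j(\zeta_j))$. By the definition of $\eta_j$, we also have $\mathbb E\langle T(\zeta),\Phi\rangle=\sum_jc_j\mathbb E[\eta_j(\zeta_j)\phi_j(\zeta_j)]$. Hence
$$\mathbb EU^*(T(\zeta))\ge\mathbb E\langle T(\zeta),\Phi\rangle-\mathbb EU(\Phi)\ge\sum_jc_j\,\mathbb EU_j^*(\eta_j(\zeta_j)). \tag{7}$$

Inserting (6) and (7) in (4) and comparing with (5) gives $\log\mathbb E[V_G]\le\sum_jc_j\log F(v_j)$. ∎

**Proof of Proposition 3.4.** Lemma A.4 is the product bound for multiplicative noise. For general independent rows we may assume, by the same approximation, that each $X_i$ takes finitely many values.

Let $N_1,\dots,N_D$ be independent Poisson variables of mean one, independent of everything else. Replace row $i$ by $N_i$ independent copies of it. Denote the resulting tensor by $\tilde G$, and put $\tilde F(v)=\mathbb E\sqrt{v^\top\tilde Gv}$. By Poisson splitting, $\tilde G$ is a sum of fixed matrices $xx^\top$ with independent Poisson coefficients. Lemma A.4 therefore applies to it.

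First, $\tilde F\le F$. Indeed, with $\lambda_i=\mathbb Ee^{-s\langle X_i,v\rangle^2}$ and $s>0$,
$$\mathbb Ee^{-sv^\top\tilde Gv}=\prod_ie^{\lambda_i-1}\ge\prod_i\lambda_i=\mathbb Ee^{-sv^\top Gv},$$
and $\sqrt t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-st})s^{-3/2}\,ds$.

Second, $\mathbb E[V_{\tilde G}]\ge\kappa^{-q}\,\mathbb E[V_G]$. For positive definite $B$ and $n\ge1$,
$$\det\Big(B+\sum_{k\le n}y_ky_k^\top\Big)\ge\det B\,\Big(1+\sum_{k\le n}y_k^\top B^{-1}y_k\Big)=\frac1n\sum_{k\le n}\det(B+ny_ky_k^\top).$$
The inequality between the outer terms extends to semidefinite $B$ by continuity. Take square roots, use concavity, and apply the result to each $i$ in turn, conditionally on the $N_i$. With $J_S$ the submatrix formed by the rows in $S$, we obtain
$$\mathbb E[V_{\tilde G}]\ge\mathbb E\sqrt{\det\textstyle\sum_iN_iX_iX_i^\top}=\mathbb E\,\Big|\Big(\det J_S\prod_{i\in S}\sqrt{N_i}\Big)_{|S|=q}\Big|\ge\kappa^{-q}\,\mathbb E[V_G].$$
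The equality is Cauchy–Binet, and the last step is Jensen's inequality for the Euclidean norm, applied to the $N_i$. Together, the two comparisons give $\mathbb E[V_G]\le\kappa^q\prod_jF(v_j)^{c_j}$.

To pass to $V_-$, choose coordinates in which the maximum defining $V_-(F)$ is attained at $g=I$. Then $\mathbb B^q$ is the ellipsoid of least volume containing $\{F\le1\}$. John's theorem (John, 1948) provides a decomposition (1) with $F(v_j)=1$ for all $j$. For this decomposition, $\prod_jF(v_j)^{c_j}=1=V_-(F)$. ∎

### A.3 Bounds for Gaussian processes

For $n\ge1$ and $\omega\ge0$, let $\mu_n(\omega)=\mathbb E|\sqrt\omega\,e_1+Z|$, with $Z$ standard Gaussian in $\mathbb R^n$. The non-central Nakagami formula used by Pouplin et al. (2023) reads
$$\mu_n(\omega)=\mu_n(0)\,{}_1F_1\big(-\tfrac12,\tfrac n2,-\tfrac\omega2\big),\qquad\mu_n(0)=\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}.$$
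In particular, $\mu_n(0)\mu_{n+1}(0)=n$.

**Lemma A.5.** *The function $\mu_n$ is non-decreasing, $\mu_n^2$ is convex, and*
$$\omega+n-1\le\mu_n(\omega)^2\le\omega+\mu_n(0)^2\le\omega+n.$$

**Proof.** Write $y=\mu_n$. The function $a\mapsto y(a^2)=\mathbb E|ae_1+Z|$ is even and convex. Hence $y'\ge0$ and $y'+2\omega y''\ge0$. Kummer's equation and its derivative are
$$4\omega y''+2(n+\omega)y'-y=0,\qquad4\omega y'''+2(n+2+\omega)y''+y'=0 .$$
For $w=yy''+(y')^2=\frac12(y^2)''$, they give
$$4\omega w'+2(n+2+\omega)w=4y'(y'+2\omega y'')\ge0 .$$
So $\omega^{n/2+1}e^{\omega/2}w$ is non-decreasing. It vanishes at $0$, so $w\ge0$ and $y^2$ is convex.

The quantity $\omega+n-y^2$ is the variance of $|\sqrt\omega e_1+Z|$, which lies in $[0,1]$ by the Gaussian Poincaré inequality. This gives the two outer inequalities. A convex function on $[0,\infty)$ bounded above by $\omega+n$ has slope at most one, which gives the middle one. ∎

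**Proof of Proposition 3.5.** After a change of latent coordinates and an orthogonal transformation of $\mathbb R^D$, we may assume that $\Sigma=I$ and that the columns of $J$ are $Y_k=\sqrt{\omega_k}\,e_k+Z_k$. The $Z_k$ are independent standard Gaussian vectors. For $|v|=1$ we have $F(v)=\mu_D(\sum_k\omega_kv_k^2)$, so Lemma A.5 gives
$$\sum_k(\omega_k+D-1)v_k^2\le F(v)^2\le\sum_k\mu_D(\omega_k)^2v_k^2 .$$
Therefore $V_-(F)\ge\prod_k\sqrt{\omega_k+D-1}$ and $V_+(F)\le\prod_k\mu_D(\omega_k)$.

Let $\Psi_k$ be the expected $k$-volume of the parallelepiped spanned by $Y_1,\dots,Y_k$. Then $\Psi_1=\mu_D(\omega_1)$ and $\Psi_q=\mathbb E[V_G]$. It remains to prove
$$\rho(q,D)\prod_k\mu_D(\omega_k)\le\Psi_q\le\prod_k\sqrt{\omega_k+D-1}. \tag{8}$$

*Step 1: adding one column.* Fix $k\ge2$ and put $n=D-k+1$. Let $A=(Y_1,\dots,Y_{k-1})$ and $W=\sqrt{\det A^\top A}$. Let $\tau\in[0,1]$ be the squared distance from $e_k$ to the column space of $A$. Projecting $Y_k$ on the orthogonal complement of that space gives
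$$\Psi_k=\mathbb E[W\mu_n(\omega_k\tau)]. \tag{9}$$

The $k$-th row $r$ of $A$ is a centred standard Gaussian vector. It is independent of the matrix $B$ formed by the other rows, and $W^2\tau=\det B^\top B$. Let $\theta=r/|r|$, and complete it to an orthogonal matrix $(\theta,\Theta)$ depending only on $\theta$. Given $\theta$, the matrices $B\theta$ and $B\Theta$ are independent.

Let $W_0$ be the volume spanned by the columns of $B\Theta$, with $W_0=1$ if $k=2$. Let $R$ be the distance from $B\theta$ to their span. Then $\det B^\top B=W_0^2R^2$, and
$$W=W_0\sqrt{R^2+|r|^2},\qquad\tau=\frac{R^2}{R^2+|r|^2}.$$
Given $(\theta,B\Theta)$, the variable $R^2$ is non-central chi-square with $n$ degrees of freedom, and is independent of $|r|^2\sim\chi^2_{k-1}$. We represent $R^2$ as a $\chi^2_{n+2N}$ variable with a Poisson index $N$. By the beta–gamma identity, given $(\theta,B\Theta,N)$, the variable $\tau$ is independent of $W$ and has law $\mathrm{Beta}(\frac n2+N,\frac{k-1}2)$.

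*Step 2: the lower bound.* This beta law stochastically dominates that of $\tau_0\sim\mathrm{Beta}(\frac n2,\frac{k-1}2)$. So (9) gives $\Psi_k\ge\Psi_{k-1}\,\mathbb E\mu_n(\omega_k\tau_0)$.

Let $P$ be an independent, uniformly distributed orthogonal projection of rank $n$ in $\mathbb R^D$. For any unit vector $e$, $|Pe|^2$ has the law of $\tau_0$. Computing $\mathbb E|PY_k|$ by conditioning either on $P$ or on $Y_k$ gives
$$\mathbb E\mu_n(\omega_k\tau_0)=\mu_D(\omega_k)\,\mathbb E\sqrt{\tau_0}.$$
The case $\omega_k=0$ of this identity shows that $\mathbb E\sqrt{\tau_0}=\mu_n(0)/\mu_D(0)$. The product $\prod_{k=2}^q\mu_{D-k+1}(0)/\mu_D(0)$ telescopes to $\rho(q,D)$, which proves the lower bound in (8).

*Step 3: the upper bound.* By (9) and Lemma A.5, $\Psi_k\le\Psi_{k-1}\sqrt{\omega_k+D-1}$ for $k\ge3$. It therefore suffices to bound $\Psi_2$. Take $k=2$, so that $n=D-1$ and $W=|Y_1|$. By (9), Cauchy–Schwarz and Lemma A.5,
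$$\Psi_2^2\le\mathbb E[W]\;\mathbb E\big[W(\mu_n(0)^2+\omega_2\tau)\big]=\mu_n(0)^2\mu_D(\omega_1)^2+\omega_2\,\mathbb E[W]\,\mathbb E[W\tau].$$
The first term is at most $\mu_n(0)^2(\mu_D(0)^2+\omega_1)\le n(n+\omega_1)$.

For the second term, $N$ is now Poisson with mean $\omega_1/2$, and
$$\mathbb E[W\mid N]=\mu_{D+2N}(0),\qquad\mathbb E[W\tau\mid N]=\mu_{D+2N}(0)\,\frac{n+2N}{D+2N}.$$
Both are increasing in $N$, so they are positively correlated. Hence
$$\mathbb E[W]\,\mathbb E[W\tau]\le\mathbb E\Big[\mu_{D+2N}(0)^2\,\frac{n+2N}{D+2N}\Big]\le\mathbb E[n+2N]=n+\omega_1 .$$
Thus $\Psi_2^2\le(n+\omega_1)(n+\omega_2)$, which completes (8).

*Step 4: sharpness.* If $M=0$, then $F=\mu_D(0)|\cdot|$, so $V(F)=\mu_D(0)^q$ for every Finsler volume. By (9), $\Psi_q=\prod_{k=1}^q\mu_{D-k+1}(0)=\rho(q,D)\,V(F)$.

If $M$ has rank $q$ and $\Sigma\to0$, then $\mathbb E[V_G]$ and $V_R$ both tend to $\sqrt{\det M^\top M}>0$. Since $V(F)$ lies between them, $\mathbb E[V_G]/V(F)\to1$. ∎
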